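# A SHORT PROOF OF VENTER'S THEOREM ON THE ADAPTIVE ROBBINS–MONRO PROCEDURE

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Venter's version of the Robbins–Monro procedure estimates the root of a regression function together with the slope at the root. We give a short proof of his theorem that both estimates are asymptotically normal. It covers his original procedure, under his conditions on the regression function, the errors and the truncation levels, for the whole range $\frac14\le\gamma<\frac12$ of the spacing exponent. One telescoping inequality compares the iterate with a sample mean and gives boundedness, convergence, rates and asymptotic linearity. No theorem on stochastic approximation is used.

## 2. Introduction

An experiment at level $x\in\mathbb R$ yields a response $Y(x)$ with mean $M(x)$, and one seeks the point $\theta$ at which $M(\theta)=0$. The recursion of Robbins and Monro [8], with steps of order $1/n$, has smallest asymptotic variance when the step is $1/(n\alpha)$, where $\alpha=M'(\theta)$ (Sacks [10]). Venter [14] replaced the unknown $\alpha$ by a truncated estimate $A_n$, formed from observations on both sides of the current point $X_n$. His main result, Theorem 3 of [14], gives the limit laws of $X_n$ and $A_n$ and shows that the smallest variance is still attained.

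His proof has several layers. Convergence of $X_n$ is referred to an extension of Blum's argument [1] or to a theorem of Dvoretzky type [13]. A lemma on real sequences, proved by a crossing argument, then leads to consistency of $A_n$ and to rates for both estimates. The two rates are multiplied to control the remainder in an expansion of $X_n$. Fabian's general normality theorem [3] is the standard substitute for this last layer; see [7] for an exposition in one dimension. It assumes that the coefficient of the recursion converges, however, so the consistency of $X_n$ and $A_n$ must still be proved beforehand. Lai and Robbins [6] and Wei [15] developed broader theories of adaptive procedures, including modifications of Venter's.

Here the layers are replaced by a single estimate. We write the procedure in the form
$$X_{n+1}-\theta=(1-q_n/n)(X_n-\theta)+u_n/n,$$
with $q_n$ positive and bounded, and with moment bounds on $u_n$ that hold *wherever $X_n$ may be*. The sample mean of the $u_n$ can therefore be estimated before anything is known about convergence. If $q_n$ were identically 1, then $X_n-\theta$ would equal this mean, and Lemma 1 bounds the difference in general. Each bound on $X_n$ improves the lower bound on $q_n$, and the same lemma then returns a better bound on $X_n$.

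The separate devices have precedents. From Venter we take the weights $n^p$, the intermediate exponent $\gamma/s$, and the comparison of $A_n$ with $A_{n-1}$. Factoring $x-\theta$ out of $M(x)$ is standard, as in [7]. Approximation of the iterate by a sum of errors appears in Kersting [5] and Ruppert [9]. Subtracting recursively averaged noise from the iterate is also known; see Tsitsiklis [12] and, closest to the identity behind Lemma 1, Sharia [11] and Chandak [2]. The contribution of this note is to arrange these devices so that one inequality does all the work on the recursion, both global and local.

## 3. Conditions and preliminaries

Put $Z(x)=Y(x)-M(x)$, $\sigma^2(x)=EZ(x)^2$ and $\sigma^2=\sigma^2(\theta)$. The conditions and their labels are those of [14].

**MI.** For $0<\epsilon<1$, the function $M(x)\operatorname{sgn}(x-\theta)$ has a positive infimum on $\epsilon<|x-\theta|<1/\epsilon$.

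**MII.** $|M(x)|/(1+|x-\theta|)$ is bounded.

**MIII.** For some $c_0>0$, the increments $M(x+t)-M(x-t)$ are bounded uniformly in $x\in\mathbb R$ and $0<t<c_0$.

**MIV.** For an integer $s\ge2$,
$$M(\theta+x)=\pi(x)+o(|x|^s)\quad(x\to0),\qquad \pi(x)=\alpha x+\alpha_2x^2+\dots+\alpha_sx^s,\quad\alpha>0.$$
The value $s=\infty$ is also allowed. It means that $M(\theta+x)$ equals a convergent power series $\alpha x+\alpha_2x^2+\cdots$ near $x=0$.

**ZI.** $\sigma^2(x)$ is bounded.

**ZII.** $\sigma^2(x)$ is continuous at $\theta$.

**ZIII.** With $\phi_R(x)=E[Z(x)^2I\{|Z(x)|>R\}]$,
$$\lim_{R\to\infty}\ \lim_{\epsilon\downarrow0}\ \sup_{|x-\theta|\le\epsilon}\phi_R(x)=0.$$

We use three textbook results, all of which can be found in [4].

**(A)** A series of martingale differences with summable variances converges a.s.

**(B)** (Kronecker's lemma.) If $\lambda>0$ and $\sum n^{-\lambda}y_n$ converges, then $y_1+\dots+y_n=o(n^\lambda)$.

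**(C)** (Martingale central limit theorem; [4], Corollary 3.1.) For each $n$, let $D_{n1},\dots,D_{nn}$ be square integrable martingale differences for a fixed filtration $(\mathcal F_k)$. Suppose that, for a constant $v\ge0$ and every $\epsilon>0$,
$$\sum_{k\le n}E[D_{nk}^2\mid\mathcal F_{k-1}]\to v,\qquad \sum_{k\le n}E[D_{nk}^2I\{|D_{nk}|>\epsilon\}\mid\mathcal F_{k-1}]\to0$$
in probability. Then $\sum_{k\le n}D_{nk}\to_{\mathcal L}N(0,v)$.

The only fact about recursions that we need is the following.

**Lemma 1.** *Let real sequences satisfy $x_{n+1}=(1-q_n/n)x_n+u_n/n$, and put $w_1=0$, $w_{n+1}=(u_1+\dots+u_n)/n$. If $0\le p\le1$ and $p\le q_n\le n$ for all large $n$, then there is a finite $C$ such that, for all $n$,*
$$n^p|x_n-w_n|\le C+2\sum_{k<n}k^{p-1}|1-q_k|\,|w_k|.\tag{1}$$

**Proof.** Since $w_{n+1}=(1-1/n)w_n+u_n/n$, subtraction removes $u_n$:
$$x_{n+1}-w_{n+1}=(1-q_n/n)(x_n-w_n)+(1-q_n)w_n/n.$$
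For large $n$ we have $0\le(n+1)^p(1-q_n/n)\le n^p(1+p/n)(1-p/n)\le n^p$. Hence
$$(n+1)^p|x_{n+1}-w_{n+1}|\le n^p|x_n-w_n|+2n^{p-1}|1-q_n|\,|w_n|,$$
and summation gives (1). ∎

## 4. The procedure

Fix constants $a,b,c$ and positive sequences $d_n,c_n$ with
$$0<a<\alpha<b<\infty,\qquad nd_n\to1,\qquad n^\gamma c_n\to c>0,\qquad 0<\gamma<\tfrac12.\tag{2}$$
The starting point $X_1$ is any random variable. Let $\mathcal F_n$ be generated by $X_1$ and the observations of the first $n$ steps. Given $\mathcal F_{n-1}$, the observations $Y_n',Y_n''$ are independent, with the laws of $Y(X_n+c_n)$ and $Y(X_n-c_n)$. Venter's procedure is
$$Q_n=\frac{Y_n'-Y_n''}{2c_n},\qquad B_n=\frac1n\sum_{k\le n}Q_k,\qquad A_n=\min\{b,\max(a,B_n)\},$$
$$X_{n+1}=X_n-\frac{d_n}{A_n}\cdot\frac{Y_n'+Y_n''}{2}.\tag{3}$$
We set $B_0=0$, $A_0=a$ and $\kappa=\min(\frac12,2\gamma)$. Note that $\gamma<\kappa$.

Throughout this section we assume (2), MI–MIV and ZI, and in the arguments we take $\theta=0$. The letter $K$ denotes nonrandom constants that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm.

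Let $Z_n'=Y_n'-M(X_n+c_n)$ and $Z_n''=Y_n''-M(X_n-c_n)$. Then $\frac12(Y_n'+Y_n'')=m_n+\xi_n$ and $Q_n=\Delta_n+\eta_n$, where
$$m_n=\frac{M(X_n+c_n)+M(X_n-c_n)}2,\qquad \xi_n=\frac{Z_n'+Z_n''}2,$$
$$\Delta_n=\frac{M(X_n+c_n)-M(X_n-c_n)}{2c_n},\qquad \eta_n=\frac{Z_n'-Z_n''}{2c_n}.$$
Both $\xi_n$ and $\eta_n$ are martingale differences. Conditions ZI and MIII give
$$\|\xi_n\|\le K,\qquad\|\eta_n\|\le Kn^\gamma,\qquad|\Delta_n|\le Kn^\gamma.\tag{4}$$
(For the finitely many $n$ with $c_n\ge c_0$, subdivide the interval before applying MIII.)

**The linear form.** Put $h(x)=M(x)/x$ and $h(0)=\alpha$. Using MIV near 0, and MI and MII elsewhere, we see that $h$ is bounded, is continuous at 0, and has a positive infimum on each bounded set. In the same way, $|M(x)-\alpha x|\le Kx^2$ for all $x$.

If $|X_n|>c_n$, let
$$h_n=\frac{m_n}{X_n}=\frac{X_n+c_n}{2X_n}\,h(X_n+c_n)+\frac{X_n-c_n}{2X_n}\,h(X_n-c_n),\tag{5}$$
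which is a convex combination of two values of $h$. If $|X_n|\le c_n$, let $h_n=\alpha$. The error $e_n=m_n-h_nX_n$ vanishes in the first case. In the second it is the average of $M(x)-\alpha x$ at two points of $[-2c_n,2c_n]$. Thus $|e_n|\le Kc_n^2$ always. With
$$g_n=nd_n/A_n,\qquad q_n=g_nh_n,\qquad u_n=-g_n(\xi_n+e_n),$$
recursion (3) becomes
$$X_{n+1}=(1-q_n/n)X_n+u_n/n,\qquad0<q_n\le K.\tag{6}$$

Let $W_1=0$ and $W_{n+1}=(u_1+\dots+u_n)/n$. Because $g_n$ depends on the current observations, we also introduce the bounded, $\mathcal F_{n-1}$-measurable gain $G_n=nd_n/A_{n-1}$, and write
$$-u_n=G_n\xi_n+g_ne_n+r_n,\qquad r_n=(g_n-G_n)\xi_n.\tag{7}$$

**Lemma 2.** *We have $E|r_n|\le Kn^{\gamma-1}$ and $E|W_n|\le Kn^{-\kappa}$. Moreover, almost surely,*
$$n^pW_n\to0\quad\text{and}\quad\sum n^{p-1}|W_n|<\infty\qquad\text{for all }p<\kappa.\tag{8}$$

**Proof.** By (4), $\|Q_n\|$ and $\|B_{n-1}\|$ are at most $Kn^\gamma$. Truncation does not increase distances, and $A_n,A_{n-1}\ge a$, so
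$$\|g_n-G_n\|\le K\|B_n-B_{n-1}\|=K\|Q_n-B_{n-1}\|/n\le Kn^{\gamma-1}.$$
The Cauchy–Schwarz inequality gives the bound on $E|r_n|$.

By (7), $u_n$ is therefore a martingale difference of bounded variance plus a term with absolute mean at most $Kn^{-\kappa}$. Summing gives $nE|W_{n+1}|\le Kn^{1/2}+Kn^{1-\kappa}$. This proves the bound on $E|W_n|$, and shows that the series in (8) has finite expectation.

For $p<\kappa$ the series $\sum n^{p-1}u_n$ converges a.s.: its martingale part converges by (A), and the rest converges absolutely. Hence $n^pW_n\to0$ by (B). Taking a sequence $p\uparrow\kappa$ gives one null set for all $p$. ∎

**Theorem 1.** *Assume* (2), MI–MIV, ZI *and $s\alpha>b\gamma$. Then, almost surely, $A_n\to\alpha$, $X_n-\theta=o(n^{-p})$ for every $p<\kappa$, and*
$$e_n=(\alpha_2+o(1))c_n^2,\qquad A_n-\alpha=\frac1n\sum_{k\le n}\eta_k+o(n^{-\gamma}).\tag{9}$$
*Furthermore,*
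$$n^\kappa(X_n-\theta-W_n)\to0\quad\text{in probability}.\tag{10}$$

**Proof.** If $s=\infty$, replace it by any finite $s\ge2$ with $s\alpha>b\gamma$. By (4), (A) and (B), $n^{-1}\sum_{k\le n}\eta_k\to0$ a.s. Fix a sample path on which this and (8) hold. Lemma 1, (6) and (8) give the following rule:
$$\text{if }0\le p<\kappa\text{ and }q_n\ge p\text{ for all large }n,\text{ then }X_n=O(n^{-p}).\tag{11}$$

*Convergence of $X_n$.* Rule (11) with $p=0$ shows that $X_n$ is bounded. By (5), $h_n$ is then bounded away from 0, and hence so is $q_n$. So (11) applies with some $p>0$, and $X_n\to0$.

*Convergence of $A_n$.* Now $h_n\to\alpha$ by (5), so $\liminf q_n\ge\alpha/b>\gamma/s$. Rule (11) with $p=\gamma/s$ gives $|X_n\pm c_n|^s=O(c_n)$. By MIV and the mean value theorem for the polynomial $\pi$,
$$\Delta_n=\frac{\pi(X_n+c_n)-\pi(X_n-c_n)}{2c_n}+o(1)\to\pi'(0)=\alpha.$$
Thus $B_n=n^{-1}\sum_{k\le n}(\Delta_k+\eta_k)\to\alpha$, and $A_n=B_n$ for large $n$.

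*Rates.* Now $q_n\to1$, so (11) applies to every $p\in[0,\kappa)$. This gives the stated rate. In particular $X_n=o(c_n)$, since $\gamma<\kappa$. Consequently $h_n=\alpha$ for large $n$, and
$$M(X_n\pm c_n)=\alpha(X_n\pm c_n)+\alpha_2c_n^2+o(c_n^2).$$
Adding these two relations gives the first part of (9). Subtracting them gives $\Delta_n=\alpha+o(n^{-\gamma})$, and averaging yields the second part.

*Proof of* (10). Apply Lemma 1 with $p=\frac34$, and put $T_n=\sum_{k<n}k^{-1/4}|W_k|$. Since $q_k\to1$ a.s., for each $\epsilon>0$ there is an a.s. finite random variable $C_\epsilon$ such that
$$n^\kappa|X_n-W_n|\le n^{\kappa-3/4}(C_\epsilon+\epsilon T_n)\quad\text{for all }n.$$
By Lemma 2, $ET_n\le Kn^{3/4-\kappa}$. Markov's inequality gives, for each $\delta>0$,
$$\limsup_nP\{n^\kappa|X_n-W_n|>2\delta\}\le K\epsilon/\delta.$$
Let $\epsilon\downarrow0$. ∎

We can now prove Theorem 3 of [14], in joint form.

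**Theorem 2.** *Assume* (2), MI–MIV, ZI–ZIII, *$s\alpha>b\gamma$ and $\frac14\le\gamma<\frac12$. Put $\beta=0$ if $\gamma>\frac14$, and $\beta=-2\alpha_2c^2/\alpha$ if $\gamma=\frac14$. Then*
$$\Big(n^{1/2}(X_{n+1}-\theta),\ n^{1/2}c_n(A_n-\alpha)\Big)\to_{\mathcal L}N\Big(\beta,\frac{\sigma^2}{2\alpha^2}\Big)\otimes N\Big(0,\frac{\sigma^2}{2(1+2\gamma)}\Big).\tag{12}$$
*In particular, $n^{1/2}(X_n-\theta)\to_{\mathcal L}N(\beta,\sigma^2/(2\alpha^2))$, and when $\gamma=\frac14$ we have $n^{1/4}(A_n-\alpha)\to_{\mathcal L}N(0,\sigma^2/(3c^2))$.*

**Proof.** Here $\kappa=\frac12$, and both $g_n$ and $G_n$ tend a.s. to $1/\alpha$. By Lemma 2, $n^{-1/2}\sum_{k\le n}E|r_k|\le Kn^{\gamma-1/2}\to0$. By (9),
$$n^{-1/2}\sum_{k\le n}g_ke_k=n^{-1/2}\sum_{k\le n}\big(\alpha_2c^2/\alpha+o(1)\big)k^{-2\gamma}\to-\beta\quad\text{a.s.}$$
Also $n^{1/2-\gamma}c_n$ is bounded. Therefore (7), (9) and (10) give
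$$\begin{aligned}n^{1/2}X_{n+1}&=\beta-n^{-1/2}\sum_{k\le n}G_k\xi_k+o_P(1),\\ n^{1/2}c_n(A_n-\alpha)&=n^{-1/2}\sum_{k\le n}c_n\eta_k+o_P(1).\end{aligned}\tag{13}$$

Fix real numbers $t,\tau$. We check the hypotheses of (C) for the martingale differences
$$D_{nk}=\frac{-tG_k\xi_k+\tau c_n\eta_k}{n^{1/2}}=\frac{(\tau c_n/c_k-tG_k)Z_k'-(\tau c_n/c_k+tG_k)Z_k''}{2n^{1/2}}.$$
The quantities $G_k$ and $c_n/c_k$, $k\le n$, are uniformly bounded. Given $\mathcal F_{k-1}$, the errors $Z_k',Z_k''$ are independent, with variances $\sigma^2(X_k\pm c_k)$, and these tend a.s. to $\sigma^2$ by ZII. Hence, almost surely,
$$\sum_{k\le n}E[D_{nk}^2\mid\mathcal F_{k-1}]=\frac{\sigma^2}{2n}\sum_{k\le n}\Big(t^2G_k^2+\tau^2\frac{c_n^2}{c_k^2}\Big)+o(1)\to\frac{\sigma^2}2\Big(\frac{t^2}{\alpha^2}+\frac{\tau^2}{1+2\gamma}\Big).$$

Next, $|D_{nk}|\le Kn^{-1/2}\max(|Z_k'|,|Z_k''|)$. So for fixed $\epsilon,R>0$ and all large $n$,
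$$\sum_{k\le n}E[D_{nk}^2I\{|D_{nk}|>\epsilon\}\mid\mathcal F_{k-1}]\le\frac Kn\sum_{k\le n}\big[\phi_R(X_k+c_k)+\phi_R(X_k-c_k)\big],$$
with $K$ independent of $R$. Since $X_k\pm c_k\to0$, the upper limit of the right side is a.s. at most $2K\lim_{\delta\downarrow0}\sup_{|x|\le\delta}\phi_R(x)$. By ZIII this tends to 0 as $R\to\infty$.

Thus (C) applies for every $t,\tau$, and (12) follows from (13) by the Cramér–Wold device. ∎

**Remarks.** Theorem 2 contains all four conclusions (40), (41), (43) and (44) of Theorem 3 in [14]. No hypothesis has been added. In particular, $X_1$ need not have any moments, the errors need no moments beyond the second, and $M$ need not be continuous away from $\theta$. Venter's requirement $nd_n=1+O(n^{-1/2})$ is relaxed to $nd_n\to1$. This is possible because the proof of (10), like Fabian's theorem, needs only the convergence of the coefficient $q_n$ and no rate for it.

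## 5. Concluding remarks

1. Theorem 1 also recovers Theorems 1b and 2 of [14], for all $0<\gamma<\frac12$. The only assertion still to be noted is that $A_n-\alpha=o(n^{-\gamma})+o(n^{-\mu})$ a.s. for $0<\mu<\frac12-\gamma$. It follows from (9) by applying (A) and (B) to $\sum n^{\mu-1}\eta_n$.

2. Theorem 1a of [14] concerns almost sure and mean square convergence without MIV. It is neither used nor reproved here. The normality theorem assumes MIV in any case, and using that condition from the start is what makes (6) available and a separate convergence theorem unnecessary.

3. The hypothesis $s\alpha>b\gamma$ enters only to permit $p=\gamma/s$ in (11). Condition MIII enters only through the bound on $\Delta_n$ in (4), which serves to compare $A_n$ with $A_{n-1}$.
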